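# A Short Proof of the Payoff-Gap Bound for Queueing Systems with Uncertain Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a service platform on which clients of unknown class arrive at random, each with $N$ tasks on average, and payoffs must be learned while the tasks are being assigned. Hsu, Xu, Lin and Bell proved that their utility-guided algorithm with parameter $V$ loses at most $\beta_1/V+\beta_2\sqrt{\log N/N}+\beta_3N(V+1)/T$ per unit time against an oracle, for every horizon $T$. We derive this theorem, with its explicit constants, from two short lemmas. The main step tests the algorithm's decision against an allocation that gives each client at most twice its actual service rate. Combined with a shifted quadratic Lyapunov function, this removes the need for a backlog bound, dual variables, or a comparison between two optimizers. The resulting bound also holds at critical load.

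## 1 Introduction

A platform that matches clients to servers learns about a client only by serving it. Congestion therefore slows learning, and poor estimates in turn change the congestion. Hsu, Xu, Lin and Bell [HXLB18] (see also the journal article [HXLB22]) proposed an algorithm for this setting that inserts upper-confidence-bound (UCB) estimates into a concave program. Their main theorem bounds its payoff gap over any finite horizon. This paper gives a simpler proof of that theorem.

**Prior Work:** The proof in [HXLB18] uses eleven lemmas and a separate theorem on the mean backlog. Besides a drift calculation and concentration bounds, it needs three substantial ingredients:

- a fairness analysis through dual variables, which compares the optimizers for the true and the estimated payoffs;
- separate stopping-time arguments for overestimates and underestimates;
- a coupling with a Geom/Geom/$\mu$ queue, together with the stationary law of that queue.

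**Our Contributions:** We dispense with all three. One application of first-order optimality gives a deterministic inequality for each slot (Lemma 3). One application of Hoeffding's inequality bounds all estimation errors (Lemma 4). The theorem follows by telescoping, and no result of [HXLB18] is used. Our bound implies the original one. It also has no dependence on the capacity slack, on the smallest class arrival rate, or on $1/(\gamma-1)$, where $\gamma$ is the second parameter of the algorithm.

Section 2 sets up the model, and Section 3 compares our argument with earlier ones. Section 4 states the algorithm and the results. Section 5 contains the whole proof.

## 2 System Model

We use the model of [HXLB18]. The system is empty in slot $0$. At the start of each slot $t\ge1$, independently of the past, one client arrives with probability $\lambda/N<1$. It has class $i\in\{1,\dots,I\}$ with probability $\lambda_i/\lambda$, where $\lambda_i>0$ and $\sum_i\lambda_i=\lambda$. Its number of tasks is an independent geometric variable on $\{1,2,\dots\}$ with mean $N\ge1$. It departs at the end of the slot in which its last task is served.

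Server $j\in\{1,\dots,J\}$ can serve $\mu_j$ tasks per slot, where $\mu_j$ is a positive integer. Put $\mu=\sum_j\mu_j$. A class-$i$ task at server $j$ yields an independent Bernoulli payoff with mean $C^*_{ij}\in[0,1]$. The operator observes these payoffs, but not the classes, the means, or the numbers of remaining tasks.

Let $n_i(t)$ count the class-$i$ clients present in slot $t$. Writing $U_i(t)$ and $D_i(t)$ for the class-$i$ arrivals and departures in that slot, we have

$$n_i(t+1)=n_i(t)+U_i(t+1)-D_i(t). \tag{1}$$

Let $i(l)$ be the class of client $l$, and let $p^l_j(t)$ be the expected number of times server $j$ picks client $l$ in slot $t$. Sums over $l$ always range over the clients present. The expected payoff per unit time is

$$R_T=\frac1T\sum_{t=1}^T\mathbb E[r(t)],\qquad r(t)=\sum_{l,j}C^*_{i(l),j}\,p^l_j(t).$$

It is compared with the oracle value

$$R^*=\max\Big\{\sum_{i,j}\lambda_ip_{ij}C^*_{ij}\ :\ p_{ij}\ge0,\quad \sum_jp_{ij}=1\ \ \forall i,\quad \sum_i\lambda_ip_{ij}\le\mu_j\ \ \forall j\Big\}. \tag{2}$$

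This program is feasible exactly when $\lambda\le\mu$. We fix a maximizer $[p^*_{ij}]$.

## 3 Related Approaches in the Literature

**The Comparison Allocation:** Pairing a concave allocation rule with the Lyapunov function $\sum_in_i^2/\lambda_i$ is a standard method in flow-level stability analysis [BM01]. In this tradition, [HXLB18] compares the algorithm with the allocation that divides the oracle's class-$i$ rate equally among the class-$i$ clients. It then passes to the optimizer for the true payoffs. A client's estimation error is thereby charged at a rate that may exceed the rate at which the client is served, and the ratio of the two rates has to be bounded [HXLB18, Lemma 6]. The new ingredient here is the comparison allocation (11), for which this ratio is at most $2$ by construction.

**The Final Backlog:** In [HXLB18], the payoff of the tasks still waiting at time $T$ is controlled by a bound on the mean backlog [HXLB18, Theorem 1]. Kim and Vojnović [KV21], who extend the framework to bilinear rewards, also use a backlog bound. Both guarantees therefore deteriorate as the capacity slack vanishes. We instead center the Lyapunov function at $n_i=\gamma V\lambda_i$, so that its initial value pays for the backlog. Shifted quadratic functions were used by Huang and Neely [HN10] to design scheduling algorithms; here the shift enters only the analysis. We neither use nor reprove the backlog theorem.

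**The Learning Cost:** Lemma 4 adapts the usual UCB argument to batched service. The union bound comes from [ACBF02], and summing confidence radii is a textbook technique [Sli19]. Accounting for the error one client at a time follows [HXLB18].

## 4 The Algorithm and Its Payoff Gap

### 4.1 The Utility-Guided Algorithm

Fix $V>0$ and $\gamma\ge1$. Let $h^l_j(t)$ be the number of tasks of client $l$ served by server $j$ *before* slot $t$, and let $\overline C^l_j(t)$ be their average payoff. Put $h^l(t)=\sum_jh^l_j(t)$.

**Algorithm 1** ([HXLB18]). In each slot $t$:

*Step 1.* Set $C^l_j(t)=1$ if $h^l_j(t)=0$. Otherwise set

$$C^l_j(t)=\min\Big\{\overline C^l_j(t)+\sqrt{2\log h^l(t)/h^l_j(t)},\ 1\Big\}. \tag{3}$$

*Step 2.* Let $[p^l_j(t)]$ solve

$$\max_{[p^l_j]\ge0}\ \sum_l\Big\{\frac1V\log\sum_jp^l_j+\sum_j\big(C^l_j(t)-\gamma\big)p^l_j\Big\}\quad\text{subject to}\quad\sum_lp^l_j\le\mu_j\ \ \forall j. \tag{4}$$

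*Step 3.* Each server $j$ makes $\mu_j$ draws, all draws being independent. A draw picks client $l$ with probability $p^l_j(t)/\mu_j$, and picks nobody with the remaining probability. A pick serves one task of the client, if any remains, and reveals its payoff.

In its last slot, a client may receive more picks than it has tasks left. As in [HXLB18], $R_T$ counts every pick. Leaving the surplus picks unpaid would lower it by at most $\lambda\mu/N$.

### 4.2 Main Results

**Theorem 1.** *Suppose that $\lambda\le\mu$ and $\gamma\ge1$. For all $V>0$ and $T\ge1$, Algorithm 1 satisfies*

$$R^*-R_T\le\frac1V\Big(\frac{I(1+\mu)}2+\frac\mu N\Big)+\lambda\Big(4\sqrt{\frac{2J\log N}N}+\frac{9J\mu}N\Big)+\frac{\gamma^2\lambda NV}{2T}. \tag{5}$$

The original theorem follows by comparing constants.

**Theorem 2** ([HXLB18, Theorem 2]). *Suppose that $\lambda<\mu$, $\gamma>1$ and $N\log N\ge1$. For all $V>0$ and $T\ge1$, Algorithm 1 satisfies*

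$$R^*-R_T\le\frac{\beta_1}V+\beta_2\sqrt{\frac{\log N}N}+\beta_3\frac{N(V+1)}T, \tag{6}$$

*where*

$$\begin{aligned}
\beta_1&=\frac I2+\frac{\mu^2}2\Big(1+\frac{\gamma^2}{(\gamma-1)^2}\Big)\sum_{i=1}^I\frac1{\lambda_i},\\
\beta_2&=4\sqrt2\,\lambda(J+\mu)+3\lambda\Big(1+\frac{J\gamma^2}{(\gamma-1)^2}\Big)\mu,\\
\beta_3&=\frac{2\mu\gamma}{\mu-\lambda}+\frac{2\mu^3\gamma^2}{(\mu-\lambda)(\gamma-1)}+\mu\gamma^2 .
\end{aligned}$$

## 5 Proofs

### 5.1 Service Rates and Estimation Errors

Let $\mathcal F_t$ be the history up to and including Step 2 of slot $t$. It includes the classes of the clients that have arrived, but not their numbers of remaining tasks. We omit the argument $t$ when the slot is fixed. Define

$$x^l=\sum_jp^l_j,\qquad d^l=N\,\mathbb P\{l\text{ departs in slot }t\mid\mathcal F_t\},\qquad d_i=\sum_{l:\,i(l)=i}d^l .$$

Then $\sum_lx^l\le\mu$ and $\mathbb E[D_i(t)\mid\mathcal F_t]=d_i/N$. The logarithm in (4) forces $x^l>0$.

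By memorylessness, client $l$ stays with conditional probability $\prod_j\big(1-p^l_j/(N\mu_j)\big)^{\mu_j}$. As also observed in [HXLB18], this product is at least $1-x^l/N$ and at most $e^{-x^l/N}\le1-x^l/N+(x^l/N)^2/2$. Hence

$$1-\frac{x^l}{2N}\le\frac{d^l}{x^l}\le1. \tag{7}$$

We collect the estimation errors in a single quantity $A(t)$. With $[z]_+=\max\{z,0\}$, put

$$b^l=\max_j\big[C^*_{i(l),j}-C^l_j\big]_+,\qquad e^l_j=C^l_j-C^*_{i(l),j}+2b^l\in[0,3],\qquad A(t)=\sum_{l,j}e^l_j\,p^l_j. \tag{8}$$

Lemma 4 in Section 5.3 will show that

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[A(t)]\le\frac\lambda N\Big(4\sqrt{2JN\log N}+9J\mu\Big). \tag{9}$$

### 5.2 Handling the Client Dynamics

**Lemma 3.** *In every slot $t\ge0$,*

$$R^*-r(t)+\sum_i\Big(\frac{n_i}{V\lambda_i}-\gamma\Big)(\lambda_i-d_i)\le\frac\mu{NV}+A(t). \tag{10}$$

The idea is to rescale the rates $d^l$ and route them as the oracle does. The factor $\lambda_i/d_i$ would reproduce the oracle's total rate for class $i$, but it can be large. We therefore replace $1/z$ by the positive part of its tangent $2-z$, evaluated at $z=d_i/\lambda_i$.

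*Proof.* Define

$$\theta_i=\Big[2-\frac{d_i}{\lambda_i}\Big]_+\in[0,2],\qquad\widetilde p^{\,l}_j=\theta_{i(l)}\,d^l\,p^*_{i(l),j}. \tag{11}$$

Since $z(2-z)\le1$, we have $\theta_id_i\le\lambda_i$. Thus

$$\sum_l\widetilde p^{\,l}_j=\sum_i\theta_id_ip^*_{ij}\le\sum_i\lambda_ip^*_{ij}\le\mu_j,$$

and $\widetilde p$ satisfies the constraints of (4). At the maximizer $p$, the derivative of the objective in the direction $\widetilde p-p$ is therefore nonpositive. This says that

$$\underbrace{\frac1V\sum_l\Big(\frac{\theta_{i(l)}d^l}{x^l}-1\Big)}_{S_1}+\underbrace{\sum_{l,j}(C^l_j-\gamma)\widetilde p^{\,l}_j}_{S_2}\ \le\ \underbrace{\sum_{l,j}(C^l_j-\gamma)p^l_j}_{S_3}. \tag{12}$$

If no client is present, all three sums are zero.

For a class-$i$ client, (7) and $0\le\theta_i\le2$ give $\theta_id^l/x^l\ge\theta_i-x^l/N\ge2-d_i/\lambda_i-x^l/N$. Hence

$$S_1\ge\sum_i\frac{n_i}{V\lambda_i}(\lambda_i-d_i)-\frac\mu{NV}.$$

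Next, $C^l_j\ge C^*_{i(l),j}-b^l$, so

$$S_2\ge\sum_i\theta_id_i\sum_jp^*_{ij}(C^*_{ij}-\gamma)-\sum_l\theta_{i(l)}d^lb^l\ \ge\ R^*-\gamma\lambda-2\sum_lb^lx^l.$$

The last step uses $C^*_{ij}-\gamma\le0$, $\theta_id_i\le\lambda_i$ and $\theta_{i(l)}d^l\le2x^l$. Finally, $x^l\ge d^l$ gives

$$S_3\le r(t)+\sum_{l,j}\big(C^l_j-C^*_{i(l),j}\big)p^l_j-\gamma\sum_id_i .$$

Substituting these three bounds into (12) yields (10). □

*Proof of Theorem 1.* Let

$$L(t)=\frac N{2V}\sum_i\frac{\big(n_i(t)-\gamma V\lambda_i\big)^2}{\lambda_i}.$$

Then $L(t)\ge0$ and $L(0)=\gamma^2\lambda NV/2$. All expectations below are finite because $n_i(t)\le t$.

We have $U_i\le1$ and $D_i\le\mu$, so $(U_i(t+1)-D_i(t))^2\le U_i(t+1)+\mu D_i(t)$. Expanding the square by means of (1) gives

$$\mathbb E[L(t+1)-L(t)\mid\mathcal F_t]\le\sum_i\Big(\frac{n_i}{V\lambda_i}-\gamma\Big)(\lambda_i-d_i)+\frac N{2V}\sum_i\frac{\mathbb E[U_i(t+1)+\mu D_i(t)\mid\mathcal F_t]}{\lambda_i}. \tag{13}$$

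Departures cannot outnumber arrivals, so

$$\sum_{t=0}^{T-1}\mathbb E[D_i(t)]\le\sum_{t=0}^{T-1}\mathbb E[U_i(t+1)]=\frac{\lambda_iT}N .$$

Now bound the first sum in (13) by Lemma 3, take expectations, and add over $t=0,\dots,T-1$:

$$\sum_{t=0}^{T-1}\mathbb E[R^*-r(t)]\le L(0)-\mathbb E[L(T)]+\frac TV\Big(\frac{I(1+\mu)}2+\frac\mu N\Big)+\sum_{t=0}^{T-1}\mathbb E[A(t)].$$

The left side is at least $T(R^*-R_T)$, because $r(0)=0\le r(T)$. Dropping $-\mathbb E[L(T)]$, dividing by $T$ and applying (9) proves (5). □

*Proof of Theorem 2.* If $N\le9$, then $\sqrt{\log N/N}=\sqrt{N\log N}/N\ge1/9$. Since $\beta_2\ge8\sqrt2\,\lambda>9\lambda$, the middle term of (6) alone exceeds $\lambda\ge R^*-R_T$.

If $N>9$, each of the three terms of (5) is at most the corresponding term of (6):

- Since $\lambda_i\le\mu$, we have $\beta_1\ge I/2+I\mu\ge I(1+\mu)/2+\mu/N$.
- We have $9/N\le3\sqrt{\log N/N}$ and $\beta_2\ge\lambda(4\sqrt{2J}+3J\mu)$.
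- We have $\beta_3\ge\mu\gamma^2\ge\gamma^2\lambda/2$. □

### 5.3 Bounding $A(t)$: The Cost of Learning

We use Hoeffding's inequality [Hoe63]: the average of $s$ independent Bernoulli variables with mean $c$ differs from $c$ by more than $\varepsilon\ge0$ with probability at most $2e^{-2s\varepsilon^2}$.

**Lemma 4.** *Inequality (9) holds for every $T\ge1$.*

*Proof.* Charge $e^l_j(t)$ each time server $j$ picks client $l$ in slot $t$. Since $e^l_j(t)$ is $\mathcal F_t$-measurable, the expected total charge in slot $t$ is $\mathbb E[A(t)]$. Charges are nonnegative, and on average at most $\lambda T/N$ clients arrive before slot $T$. It thus suffices to bound the expected lifetime charge of one client, given its arrival slot and its class $i$, by $4\sqrt{2JN\log N}+9J\mu$.

Drop the index $l$, and let $a$ be the client's number of tasks. Throughout its stay we have $h<a$, and $h_j$ equals the number of its picks by server $j$ in earlier slots. Generate its payoffs in advance, as one infinite i.i.d. sequence for each server. Let $m_{j,s}$ be the average of the first $s$ terms for server $j$, so that $\overline C_j=m_{j,h_j}$ when $h_j\ge1$. Call an integer $k\ge1$ *bad* if

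$$|m_{j,s}-C^*_{ij}|>\sqrt{2\log k/s}\quad\text{for some }j\text{ and some }1\le s\le k .$$

By Hoeffding's inequality and a union bound, the expected number of bad integers is at most $\sum_{k\ge1}2Jk\cdot k^{-4}\le5J/2$. Call a pick *bad* if the value of $h$ in its slot is a bad integer, and *good* otherwise.

*Bad picks.* All picks with a given value of $h$ occur in a single slot, so there are at most $\mu$ of them. Each is charged at most $3$. The expected charge of the bad picks is therefore at most $15J\mu/2$.

*Good picks.* In the slot of a good pick, Step 1 gives $C_j\ge C^*_{ij}$ for every $j$, so $b=0$. A good pick by server $j$ is thus charged $C_j-C^*_{ij}$. This is at most $1$, and by (3) it is at most $2\sqrt{2\log a/h_j}$ when $h_j\ge1$.

Let $H_j$ be the largest value of $h_j$ during the stay. The counters are nondecreasing, so $\sum_jH_j<a$. Number all of server $j$'s picks of this client in chronological order. At most $\mu_j$ of them occur in one slot, so for $s\ge1$ pick number $\mu_j+s$ has $s\le h_j\le H_j$. The total charge of the good picks is hence at most

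$$\sum_j\Big(\mu_j+\sum_{s=1}^{H_j}2\sqrt{\frac{2\log a}s}\Big)\le\mu+4\sqrt{2\log a}\sum_j\sqrt{H_j}\le\mu+4\sqrt{2Ja\log a}.$$

By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\big[\sqrt{a\log a}\,\big]\le\sqrt{\mathbb E[a]\,\mathbb E[\log a]}\le\sqrt{N\log N}.$$

Adding the two contributions and using $\mu+15J\mu/2\le9J\mu$ completes the proof. □

## 6 Conclusion

The payoff-gap theorem of Hsu, Xu, Lin and Bell follows from one optimality inequality, one telescoping sum, and a standard estimate for each client's UCB indices. The interaction between learning and queueing is handled by the choice (11), under which a client's errors are charged only when that client is picked.

Lemma 3 does not depend on how the estimates in $[0,1]$ are formed. A different learning rule can therefore be analyzed by replacing Lemma 4 alone. The geometric law of the task counts enters through (7), and it would be interesting to find an equally short argument for general distributions.

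## References

[ACBF02] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47(2–3):235–256, 2002.

[BM01] T. Bonald and L. Massoulié. Impact of fairness on Internet performance. In *Proceedings of ACM SIGMETRICS*, pages 82–91, 2001.

[HN10] L. Huang and M. J. Neely. Utility optimal scheduling in processing networks. arXiv:1010.1862, 2010.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[HXLB18] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrate learning and control in queueing systems with uncertain payoffs. Technical report, Purdue University, February 16, 2018.

[HXLB22] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research*, 2022. doi:10.1287/opre.2021.2100.

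[KV21] J.-H. Kim and M. Vojnović. Learning to schedule in parallel-server queues with stochastic bilinear rewards. arXiv:2112.06362, first version 2021.

[Sli19] A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 12(1–2):1–286, 2019.
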